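# Optimal Variance and Gap Dependence in Fixed-Budget Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget best-arm identification (BAI) with $K$ Gaussian arms of unknown, unequal variances. The bound of Lalitha et al. (2023) for this problem depends on the largest variance and the smallest gap. We give a parameter-free algorithm whose mistake probability after $n$ pulls is at most $C\exp[-cn/(K+\Lambda H)]$. Here $H=\sum_i\sigma_i^2/\Delta_i^2$, $\Lambda=\min\{L,\log(n/K)\}$, and $L$ is an explicit function of the variances that lies between $\log K$ and $K$. The best earlier guarantee in terms of $H$ has $\log(n/K)$ in place of $\Lambda$, so it does not decay exponentially in $n$. We prove that $\Lambda$ is optimal up to a universal constant for every variance vector, even if the variances are known. A sharper form of our bound also gives the minimax error exponent, up to constants, for a given total variance and minimum gap.

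## 1 Introduction

In *fixed-budget BAI*, an agent spends $n$ pulls on $K$ arms and then names the arm that it believes has the largest mean (Audibert et al., 2010). The arms often differ greatly in noise. In a test of pricing plans, for example, a flat subscription yields nearly constant revenue per customer, while a usage-based plan yields very variable revenue. An arm needs many pulls only if its variance $\sigma_i^2$ is large relative to its squared gap $\Delta_i^2$, and the agent knows neither.

Lalitha et al. (2023) proposed `SHAdaVar` for Gaussian arms with unknown variances. Their main theorem bounds its mistake probability by
$$
2\log_2K\,\exp\left[-\alpha\frac{(n-K\log K)\Delta_{\min}^2}{4\sigma_{\max}^2K\log_2K}\right],\qquad \alpha<1. \tag{1}
$$
This charges every arm for the largest variance and the smallest gap.

Balagopalan et al. (2026) obtained arm-by-arm guarantees through `FC2FB`, a reduction from the fixed-confidence setting. Suppose that a $\delta$-correct algorithm stops within $A\log(1/\delta)+A'$ pulls with probability $1-\delta$. Their Theorem 3.2, with their suggested parameters $Q=K$ and $\delta_0=1/e$, gives the mistake bound
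$$
3\exp\left[-\frac{n}{4K+4A\log_2(n/K)}\right] \tag{2}
$$
after a warm-up. Under heterogeneous noise, $A$ is at best of order $H=\sum_i\sigma_i^2/\Delta_i^2$.

The overhead $\log(n/K)$ in (2) grows without limit. With equal variances, an overhead of $\log K$ suffices (Karnin et al., 2013). We show that neither is the right answer in general. The optimal overhead is
$$
\Lambda=\min\{L,\log(n/K)\},\qquad L=\sum_{k=1}^K\frac{\sigma_{(k)}^2}{\sigma_{(1)}^2+\dots+\sigma_{(k)}^2},
$$
where $\sigma_{(1)}\le\dots\le\sigma_{(K)}$.

The contributions are:

- We design `AdaWElim`, which needs only $n$ and $K$. Its error exponent is at least of order $n/(K+\Lambda H)$, and on every instance it exceeds the exponent in (1) by a factor of order at least $\log K$ (Theorem 5).
- We prove that no algorithm has an overhead of smaller order than $\Lambda$, for any variance vector and any budget $n>K$ (Theorem 6). Lalitha et al. (2023) left a matching lower bound open.
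- We determine the minimax exponent for a given total variance and minimum gap, including the cost of not knowing the variances (Theorem 7).

Section 2 fixes notation. Sections 3 and 4 contain the algorithms and their guarantees. Section 5 discusses earlier work, and Section 6 states the limitations. The longer proofs are in the appendices.

## 2 Setting

We write $[k]=\{1,\dots,k\}$, and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

There are $K\ge2$ arms and a budget $n>K$, and we put $q=n/K$. Pulls of arm $i$ return independent $\mathcal N(\mu_i,v_i)$ rewards, where $v_i=\sigma_i^2>0$. For the analysis, the arms are labeled so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. The gaps are $\Delta_i=\mu_1-\mu_i$ for $i\ge2$, and $\Delta_1=\Delta_{\min}=\Delta_2$. The agent returns an arm $\hat I$ after at most $n$ pulls. Its *mistake probability* is $\mathbb P(\hat I\ne1)$.

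For positive weights $w=(w_i)$ with increasing rearrangement $w_{(1)}\le\dots\le w_{(K)}$, let $w(B)=\sum_{i\in B}w_i$ and
$$
H(w)=\sum_{i=1}^K\frac{w_i}{\Delta_i^2},\qquad H_2(w)=\max_{i}\frac{w([i])}{\Delta_i^2},\qquad L(w)=\sum_{k=1}^K\frac{w_{(k)}}{w_{(1)}+\dots+w_{(k)}}.
$$
We drop the argument when $w=v$. We also use
$$
V=\sum_{i=1}^Kv_i,\qquad D=\max_{i\ge2}\frac{v_1+v_i}{\Delta_i^2},\qquad \Lambda=\min\{L,\log q\}.
$$
Since the gaps are nondecreasing, $D\le H_2\le H\le V/\Delta_{\min}^2$.

## 3 Algorithms

Sequential halving, including the variants of Lalitha et al. (2023), discards half of the *arms* in each stage. The cost of estimating the remaining means to a common accuracy, however, is proportional to their total variance. We therefore discard a fixed fraction of the *total variance*.

### 3.1 Known Heterogeneous Reward Variances

The basic procedure accepts arbitrary weights, which play the role of variances. An arm that carries much of the remaining weight is set aside and later meets the winner of the other arms. Every comparison uses only the pulls made for it.

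> **Algorithm 1:** `WElim`$(\mathcal A,w,b)$, weighted elimination.
>
> 1. Set $\mathcal A_1=\mathcal A$. For $s=1,2,\dots$, while $|\mathcal A_s|\ge2$, define
> $$W_s=w(\mathcal A_s),\qquad b_s=\frac{b}{4L(w)}+\frac{b}{s(s+1)},\qquad N_{s,i}=\left\lceil\frac{b_sw_i}{W_s}\right\rceil,$$
> and form $\mathcal A_{s+1}$ in one of two ways.
>    - *Bye.* If a heaviest arm $J_s\in\mathcal A_s$ has weight at least $W_s/4$, remove it without pulling any arm.
>    - *Cut.* Otherwise pull each $i\in\mathcal A_s$ exactly $N_{s,i}$ times. Remove arms in increasing order of sample mean until the removed weight is at least $W_s/4$.
> 2. Call the last remaining arm the champion. Go through the bye stages $s$ in decreasing order and hold a *duel* between the champion and $J_s$. Each of the two arms $i$ is pulled $N_{s,i}$ times, and the one with the larger sample mean becomes the champion.
> 3. Return the champion.

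The next two lemmas show that $L(w)$ controls the number of stages.

**Lemma 1.** *For positive weights $w$:*

*(a) $L(w)=\max_\pi\sum_k w_{\pi(k)}/(w_{\pi(1)}+\dots+w_{\pi(k)})$, where $\pi$ ranges over all orderings of the arms.*

*(b) $\log K<L(w)\le\min\{K,\ 1+\log(w([K])/\min_iw_i)\}$.*

*(c) If $v_i/r\le w_i\le rv_i$ for all $i$, then $L(w)\le r^2L$.*

*Proof.* (a) Let two adjacent weights $x\le y$ follow a prefix of total weight $p$. The sum with $x$ first exceeds the sum with $y$ first by
$$
\frac{xy}{p+x+y}\left(\frac1{p+x}-\frac1{p+y}\right)\ge0.
$$
So the increasing order is a maximizer.

(b) Let $S_k=w_{(1)}+\dots+w_{(k)}$. The $k$-th term lies in $[1/k,1]$, and for $k\ge2$ it is at most $\log(S_k/S_{k-1})$.

(c) In any fixed ordering, replacing $v$ by $w$ multiplies each term by at most $r^2$. Now apply (a). ∎

**Lemma 2.** *`WElim` has fewer than $4L(w)$ stages and makes at most $2b+4|\mathcal A|L(w)$ pulls.*

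*Proof.* A bye removes one arm and a cut removes weight less than $W_s/2$, so the active set never becomes empty. Suppose that there are $m$ stages. List the arms in reverse order of removal, starting with the last remaining one. An arm $i$ removed in stage $s$ is preceded only by arms of $\mathcal A_s$, so its term in Lemma 1(a) is at least $w_i/W_s$. Each stage thus contributes at least $1/4$, and $1+m/4\le L(w)$.

It follows that $\sum_{s\le m}b_s\le2b$. The cut or duel of stage $s$ involves only arms of $\mathcal A_s$, so it makes at most $b_s+|\mathcal A|$ pulls. ∎

### 3.2 Unknown Heterogeneous Reward Variances

We estimate the variances once, from a pilot sample. The analysis needs every level of accuracy $r$, because crude estimates suffice on easy instances and fail much less often.

**Lemma 3.** *Let $\hat v_i$ be the unbiased sample variance of $f+1$ pulls of arm $i$, where $f\ge16\log_2K$. For $r\ge2$, the event*
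$$
E_r=\{v_i/r\le\hat v_i\le rv_i\text{ for all }i\}
$$
*fails with probability at most $2r^{-f/16}$.*

*Proof.* The variable $f\hat v_i/v_i$ is $\chi^2_f$. Let $\phi(x)=x-1-\log x$. By the Chernoff bound, the two tails for arm $i$ have probabilities at most $e^{-f\phi(r)/2}$ and $e^{-f\phi(1/r)/2}$. Both $\phi(r)-\frac14\log r$ and $\phi(1/r)-\frac14\log r$ are positive at $r=2$ and increasing for $r\ge2$. A union bound gives $2Kr^{-f/8}$, and $K\le r^{f/16}$. ∎

When the variances are so spread out that $L>\log q$, `WElim` has too many stages. For this case we use an optimistic procedure, a variant of `UCB-E` (Audibert et al., 2010).

> **Algorithm 2:** `Nominate`$(w,a,T)$.
>
> 1. Pull each arm once. An arm $i$ with $t$ pulls in this call and sample mean $\hat\mu_i(t)$ has index $U_i(t)=\hat\mu_i(t)+\sqrt{aw_i/t}$.
> 2. Until $T$ pulls have been made in total, pull an arm with the largest index.
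> 3. Return a most pulled arm.

The right level $a$ is unknown, so we try a grid of levels, as `FC2FB` does with confidence levels. The full algorithm collects four finalists and compares them.

> **Algorithm 3:** `AdaWElim`$(n)$. Set $b=\lfloor n/16\rfloor$, $\ell=\lceil\log_2q\rceil$ and $T=\lfloor b/(2\ell)\rfloor$.
>
> 1. Pull each arm $\lfloor b/K\rfloor$ times and compute the sample variances $\hat v$.
> 2. Let $\tilde v_i=\hat v_i+\hat v([K])/K$ and $F_1=$ `WElim`$([K],\tilde v,b)$.
> 3. If $4KL(\hat v)\le b$, let $F_2=$ `WElim`$([K],\hat v,b)$. Otherwise let $F_2=F_1$.
> 4. Run `Nominate`$(\hat v,a,T)$ for each $a\in\{q2^{-k},\,q2^{2^k}:k\in[\ell]\}$. Let $\mathcal S$ be the set of returned arms and $F_3=$ `WElim`$(\mathcal S,\mathbf 1,b)$, with unit weights on $\mathcal S$.
> 5. Let $F_4=$ `Nominate`$(\hat v,16\ell,b)$.
> 6. Pull each arm of $\{F_1,\dots,F_4\}$ another $b$ times. Return the one with the largest mean over these pulls.

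## 4 Analysis

We first analyze `WElim` with arbitrary weights (Section 4.1) and then `AdaWElim` (Section 4.2). The lower bounds are in Sections 4.3 and 4.4.

### 4.1 Error Bound of `WElim`

For fixed weights $w$, let
$$
\kappa=\max_i\frac{v_i}{w_i},\qquad d_i=\frac{v_1/w_1+v_i/w_i}{\Delta_i^2},\qquad R(w)=w([K])\max_{i\ge2}d_i.
$$

**Theorem 4.** *The mistake probability of `WElim`$([K],w,b)$ is at most each of*
$$
8\exp\left[-\frac{b}{200R(w)}\right],\qquad 4\exp\left[-\frac{b}{256\kappa L(w)H(w)}\right],\qquad 16L(w)\exp\left[-\frac{b}{64\kappa L(w)H_2(w)}\right].
$$

*Proof.* See Appendix A. The best arm is lost in stage $s$ only if it is beaten by arms $i$ with $w([i])\ge W_s/4$. Since $W_s$ decreases geometrically, the difficulties of the stages sum to $O(\kappa H(w))$. ∎

With known variances and $n\ge CKL$, the choice $w=v$ gives exponents of order $n\Delta_{\min}^2/V$, $n/(LH)$ and $n/(LH_2)$. The first removes the factor $\log K$ from the bound of Lalitha et al. (2023) for their known-variance algorithm `SHVar`.

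### 4.2 Error Bound of `AdaWElim`

The following is the main result.

**Theorem 5.** *There are universal constants $c,C,C_0>0$ with the following property. If $n\ge C_0K\log n$, then `AdaWElim` makes at most $n$ pulls, and on every instance*
$$
\mathbb P(\hat I\ne1)\le C\exp\left[-\frac{cn}{K}\left(\log\Big(1+\frac KG\Big)+\frac1D\right)\right],\qquad G=\min\left\{\Lambda H,\ \frac V{\Delta_{\min}^2}\right\}. \tag{3}
$$
*If also $n\ge C_0KL$, then*
$$
\mathbb P(\hat I\ne1)\le CL\exp\left[-\frac{cn}{K+LH_2}\right]. \tag{4}
$$

*Proof.* See Appendix B. It is enough that one finalist is the best arm. Variance estimates that are accurate within a factor $r$ cost a power of $r$ in the exponent and fail with probability at most $2r^{-cq}$. Balancing these two effects produces the logarithm in (3). ∎

Since $\log(1+K/G)\ge K/(K+G)$ and $D\le2\sigma_{\max}^2/\Delta_{\min}^2$, the bound (3) implies
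$$
\mathbb P(\hat I\ne1)\le C\exp\left[-cn\max\left\{\frac1{K+\Lambda H},\ \frac1{K+V/\Delta_{\min}^2},\ \frac{\Delta_{\min}^2}{K\sigma_{\max}^2}\right\}\right]. \tag{5}
$$

*Comparison with (1).* The third term of (5) removes $\log K$ from both the exponent and the prefactor. Up to a constant, our budget condition is implied by the one required for (1). The other two terms can gain much more. If one arm has variance $1$, the others have variance $1/K$, and $\Delta_{\min}^2\le1/K$, then the exponent improves by a factor of order $K\log K$.

*Comparison with (2).* The first term of (5) is never worse in order. When $H\ge K$ and $\log q\ge L$, it is better by a factor of order $(\log q)/L$, which tends to infinity with $n$. By Lemma 1(b), $L\le1+\log(K\sigma_{\max}^2/\sigma_{\min}^2)$. So $\Lambda=O(\log K)$ whenever the variance ratio is polynomial in $K$.

With equal variances and $LH_2\ge K$, the bound (4) recovers the guarantee of sequential halving up to constants.

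### 4.3 Lower Bound for Known Variances

In the lower bounds the best arm may have any label. The quantity $H$ is computed from the gaps of the instance in question, with the best arm assigned the minimum gap.

**Theorem 6.** *Fix any positive variances $v$, any $n>K$, and any algorithm, which may know $v$. There are means with a unique best arm and $K\le H\le16\sqrt{nK}$ for which the mistake probability is at least*
$$
\frac14\exp\left[-\frac{64n}{\Lambda H}\right].
$$

*Proof.* See Appendix C. We form $\Omega(\Lambda)$ blocks of arms with geometrically growing total variances. The best arm can be hidden in any block, and one block receives only an $O(1/\Lambda)$ share of the budget. ∎

On these instances, (5) gives $C\exp[-cn/(\Lambda H)]$, so the two bounds match.

The prefactor does not affect this conclusion. Suppose that some algorithm guarantees $C'\exp[-n/(\rho H)]$, with $C'\ge1$, for all means with $H\ge K$. The instance of Theorem 6 has $n/(\Lambda H)\ge\sqrt q/(16\log q)\ge1/16$. Comparing the two bounds gives
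$$
\rho\ge\frac{\Lambda}{64+16\log(4C')}.
$$
For example, $v_i=2^i$ has $L\ge K/2$. Hence no algorithm achieves the exponent $n/(H\operatorname{polylog}K)$ for all variances and budgets.

### 4.4 Lower Bound for Unknown Variances

The logarithm in (3) is also necessary.

**Theorem 7.** *Fix $\bar V,\Delta>0$ and any algorithm, which may know both. There is an instance with $V\le\bar V$ and $\Delta_{\min}\ge\Delta$ on which the mistake probability is at least $\frac14e^{-16\Psi}$, where*
$$
\Psi=\frac nK\left(\log\Big(1+\frac{K\Delta^2}{\bar V}\Big)+\frac{\Delta^2}{\bar V}\right).
$$

*Proof.* See Appendix D. We raise both the mean and the variance of a rarely pulled arm. ∎

On this class $D\le G\le\bar V/\Delta^2$, so (3) gives $Ce^{-c\Psi}$. For $n\ge C_0K\log n$, the minimax mistake probability therefore lies between $\frac14e^{-16\Psi}$ and $Ce^{-c\Psi}$.

With known variances, Theorem 4 with $w_i=v_i+V/K$ gives an exponent of order $n\Delta^2/\bar V$. The quantity $\Psi$ has the same order when $\Delta^2\le\bar V/K$. It is smaller by a factor of order $K$ when $\Delta^2\ge\bar V\log K$.

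## 5 Related Work

The closest works are Lalitha et al. (2023) and Balagopalan et al. (2026), whose bounds are compared with ours in Section 4.2. We take variance-proportional sampling from the former and the grid of confidence levels from the latter. The $\log(n/K)$ branch of our upper bound has the same order as (2). What is new is the branch $L$, the optimality of their minimum for every variance vector, and the minimax exponent $\Psi$. The unknown-variance corollary of Balagopalan et al. concerns bounded rewards, which we do not treat.

Two earlier fixed-budget algorithms adapt to variances. `GapE-V` (Gabillon et al., 2011) takes the complexity of the instance as an input. The guarantee for `VBR` (Faella et al., 2020) has complexity $KD$ up to logarithms, and the term $1/D$ in (3) covers it. Kato (2023) studies two Gaussian arms with unknown variances in the small-gap limit. In the fixed-confidence setting, heterogeneous variances were studied by Lu et al. (2021), Zhou and Tian (2022), and Jourdan et al. (2023).

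Several of our tools have known origins:

- Our use of Markov's inequality is a weighted form of the argument of Karnin et al. (2013).
- Giving early stages a larger share of the budget goes back to median elimination (Even-Dar et al., 2006).
- Discarding a fraction of the total cost, rather than of the arms, appears in cost-aware successive halving (Ivkin et al., 2021).
- With equal variances, $L$ is essentially the normalizer of successive rejects (Audibert et al., 2010).
- The analysis of `Nominate` avoids a union bound over arms in the manner of Jamieson et al. (2014).

Theorem 6 builds on the arm-flipping argument of Carpentier and Locatelli (2016), as Lalitha et al. suggested. That paper, Degenne (2023), and Goldberger (2026) prove overheads of order $\log K$ for arms from a common one-parameter family. Komiyama et al. (2022, 2025) describe asymptotic minimax exponents through optimization problems. Our bounds are finite-sample and evaluate the overhead in closed form, up to constants, as a function of the variances and the budget.

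## 6 Conclusions

For Gaussian arms, the price of adapting to the complexity $H$ with a fixed budget is of order $\min\{L,\log(n/K)\}$. When $H\ge K$, it can be attained without knowing the variances. On easier instances unknown variances have a real cost, which we determine for a given total variance and minimum gap.

The results have three limitations. The lower bounds are worst-case over the stated classes, so they do not assert optimality on each instance. The constants are large and not optimized, and we report no experiments, so the improvements over (1) and (2) are in order rather than in numerical value on small problems. Finally, Lemma 3 relies on Gaussian noise.

## A Proof of Theorem 4

For each stage $s$, define
$$
u_s=W_s/4,\qquad \mathcal I_s=\{i\ge2:w([i])\ge u_s\},\qquad h_s=W_s\max_{i\in\mathcal I_s}d_i.
$$
The set $\mathcal I_s$ contains arm $K$, so it is nonempty. All three quantities are determined before the cut or duel of stage $s$. We say that arm 1 is *lost in stage $s$* if it is removed by that cut or loses that duel. If it is never lost, it is returned.

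**Lemma 8.** *Given the history before the cut or duel of stage $s$, arm 1 is lost in that stage with probability at most $4\exp[-b_s/(2h_s)]$.*

*Proof.* We may assume that arm 1 takes part. For any other participant $i\in\mathcal I_s$, the Gaussian tail bound gives
$$
\mathbb P(\hat\mu_i\ge\hat\mu_1)\le\exp\left[-\frac{\Delta_i^2}{2(v_1/N_{s,1}+v_i/N_{s,i})}\right]\le\exp\left[-\frac{b_s}{2W_sd_i}\right]\le\exp\left[-\frac{b_s}{2h_s}\right]. \tag{6}
$$

In a duel between arms 1 and $i$, one of the two is $J_s$. Hence $w([i])\ge w_1+w_i\ge u_s$, so $i\in\mathcal I_s$ and (6) applies.

In a cut, $w_1<u_s$. The complement of $\mathcal I_s$ is therefore the initial segment $\{i:w([i])<u_s\}$, which has weight less than $W_s/4$. The survivors have weight more than $W_s/2$. If arm 1 is removed, every survivor has $\hat\mu_i\ge\hat\mu_1$, and so
$$
\sum_{i\in\mathcal A_s\cap\mathcal I_s}w_i\mathbf 1\{\hat\mu_i\ge\hat\mu_1\}>W_s/4.
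$$
By (6), the left side has mean at most $W_s\exp[-b_s/(2h_s)]$. Markov's inequality finishes the proof. ∎

Let $m$ be the number of stages. By Lemma 8, the mistake probability is at most
$$
\mathbb E\left[\sum_{s=1}^m4\exp\Big(-\frac{b_s}{2h_s}\Big)\right]. \tag{7}
$$
We bound the sum on every sample path in three ways.

*First bound.* Since $W_{s+1}\le\frac34W_s$, we have $h_s\le(3/4)^{s-1}R(w)$. The sequence $s^2(s+1)(3/4)^{s-1}$ peaks at $s=10$, where it is below $100$. Using $b_s\ge b/(s(s+1))$, we get $b_s/(2h_s)\ge sx$ for $x=b/(200R(w))$. If $x\ge\log2$, the sum is at most $8e^{-x}$. Otherwise the claimed bound exceeds 1.

*Second bound.* For $0<u\le w([K])$, let $g(u)=\Delta_i$, where $i$ is the smallest index with $w([i])\ge u$. The function $g$ is nondecreasing, and
$$
\int_0^{w([K])}\frac{du}{g(u)^2}=H(w),\qquad \frac u{g(u)^2}\le H_2(w).
$$
Every $i\in\mathcal I_s$ has $\Delta_i\ge g(u_s)$ and $d_i\le2\kappa/\Delta_i^2$. Therefore
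$$
h_s\le\frac{8\kappa u_s}{g(u_s)^2}\le32\kappa\int_{3u_s/4}^{u_s}\frac{du}{g(u)^2}. \tag{8}
$$
The intervals $(3u_s/4,u_s]$ are disjoint. So the numbers $p_s=h_s/(32\kappa H(w))$ sum to at most 1.

Let $x=b/(256\kappa L(w)H(w))$. We may assume that $x\ge1$, because otherwise the claimed bound exceeds 1. From $b_s\ge b/(4L(w))$ we get $b_s/(2h_s)\ge x/p_s$. Moreover,
$$
e^{-x/p_s}\le e^{-x}e^{-(1/p_s-1)}\le p_se^{-x}.
$$
The sum in (7) is thus at most $4e^{-x}$.

*Third bound.* By (8), $h_s\le8\kappa H_2(w)$. Combine this with $b_s\ge b/(4L(w))$ and $m<4L(w)$. ∎

## B Proof of Theorem 5

We begin with the guarantee for `Nominate`.

**Lemma 9.** *Let $\kappa=\max_iv_i/w_i$. If $T\ge8K$ and $0<a\le T/(32H(w))$, then `Nominate`$(w,a,T)$ fails to return arm 1 with probability at most $(3+\log_2T)e^{-a/(4\kappa)}$.*

*Proof.* Give each arm an infinite reward sequence, and let $X_i(t)=t(\hat\mu_i(t)-\mu_i)$.

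If $U_1(t)<\mu_1$ for some $t\in[2^j,2^{j+1})$, then $X_1(t)<-\sqrt{aw_12^j}$. By the Gaussian maximal inequality, this has probability at most $e^{-aw_1/(4v_1)}\le e^{-a/(4\kappa)}$. So outside an event of probability at most $(1+\log_2T)e^{-a/(4\kappa)}$, we have $U_1(t)\ge\mu_1$ for all $t\le T$. In that case, each arm $i\ge2$ is pulled at most $\tau_i=\min\{t\ge1:U_i(t)<\mu_1\}$ times.

Let $Z_i=\sup\{t\ge1:X_i(t)\ge t\Delta_i/2\}$, with $\sup\emptyset=0$. Then $\tau_i\le Z_i+4aw_i/\Delta_i^2+1$, and the assumptions give
$$
\sum_{i\ge2}\tau_i\le\sum_{i\ge2}Z_i+T/4.
$$

Apply Ville's inequality to the martingale $\exp(\lambda X_i(t)-\lambda^2v_it/2)$ with $\lambda=\Delta_i/(2v_i)$. It gives $\mathbb P(Z_i\ge z)\le\exp[-z\Delta_i^2/(8v_i)]$ for all $z>0$. So the $Z_i$ are independent and stochastically dominated by exponential variables with means $8v_i/\Delta_i^2$. Hence
$$
\mathbb E\exp\left[\frac{\sum_{i\ge2}Z_i}{16H}\right]\le\prod_{i\ge2}\left(1-\frac{v_i}{2H\Delta_i^2}\right)^{-1}\le2,
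$$
because the subtracted terms sum to at most $1/2$. As $H\le\kappa H(w)$, we obtain
$$
\mathbb P\Big(\sum_{i\ge2}Z_i\ge T/4\Big)\le2e^{-T/(64H)}\le2e^{-a/(2\kappa)}.
$$
Outside both bad events, arm 1 receives more than $T/2$ pulls and is returned. ∎

**Budget.** We have $q\ge C_0\log n$. For large enough $C_0$, this implies
$$
b\ge\frac n{17},\qquad T\ge\frac n{35\ell}\ge8K,\qquad 4K(1+\log(2K))\le b,\qquad \lfloor b/K\rfloor-1\ge\frac q{20}\ge16\log_2K,
$$
$$
3+\log_2n\le q\le2^\ell,\qquad \ell\le2\log q,\qquad 32\ell\le q,\qquad 4\sqrt q\log q\le\frac q{68}.
$$
By Lemma 1(b), both $\tilde v$ and the unit weights have $L(\cdot)\le1+\log(2K)$. By Lemma 2, each call of `WElim` then makes at most $3b$ pulls. The six steps use at most $b+3b+3b+4b+b+4b\le n$ pulls.

Lemma 3 gives, for every $r\ge2$,
$$
\mathbb P(E_r^c)\le2r^{-q/320}. \tag{9}
$$
All later pulls are fresh, so Theorem 4 and Lemma 9 apply conditionally on $\hat v$.

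**Reduction to the finalists.** Let $p$ be the probability that arm 1 is not a finalist. Step 6 discards arm 1 with probability at most $3e^{-b/(2D)}$. This term is within (3), because $D\le G$ gives $q(\log(1+K/G)+1/D)\le2n/D$. It is within (4) because $D\le H_2$.

Put $y=K/G$. The smaller of two bounds is at most their geometric mean, so (3) follows from
$$
p\le Ce^{-cq/D} \tag{10}
$$
and
$$
p\le Ce^{-cq\log(1+y)}. \tag{11}
$$

We always have $\tilde v_i\ge\tilde v([K])/(2K)$, and so $R(\tilde v)\le2KD$. The first bound of Theorem 4, applied to $F_1$, proves (10).

If $y\ge K^2$, then $1/D\ge y/K\ge\sqrt y\ge\log(1+y)$, and (10) implies (11). We therefore assume that $y<K^2$ and consider the three possible values of $G$.

In the first two cases, take $r=\max\{2,y^{1/8}\}$. Then $1+y\le r^9$, so the probability in (9) is within (11). Also,
$$
y/r^4=\min\{y/16,\sqrt y\}\ge\tfrac1{16}\log(1+y). \tag{12}
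$$

**Case 1: $G=V/\Delta_{\min}^2$.** On $E_r$, we have $v_i/\tilde v_i\le r$ and $\tilde v([K])\le2rV$, so $R(\tilde v)\le4r^2G$. By Theorem 4, $F_1\ne1$ has conditional probability at most $8e^{-cqy/r^2}$. With (12), this proves (11).

**Case 2: $G=LH$ and $L\le\log q$.** Lemma 1(b) gives $K<q$, so $r^2\le\max\{4,\sqrt K\}\le4\sqrt q$. On $E_r$, Lemma 1(c) gives
$$
L(\hat v)\le r^2L\le4\sqrt q\log q\le b/(4K).
$$
Thus step 3 runs `WElim` with weights $\hat v$, and these satisfy $\kappa L(\hat v)H(\hat v)\le r^4G$. By the second bound of Theorem 4, $F_2\ne1$ has conditional probability at most $4e^{-cqy/r^4}$. With (12), this proves (11).

**Case 3: $G=H\log q$.** Put $x=qy=n/G$ and $\gamma=1/2240$. Note that $x\ge q\log(1+y)$.

For any $r\ge2$, on $E_r$ the weights $\hat v$ satisfy $\kappa\le r$ and
$$
\frac T{32H(\hat v)}\ge\frac n{32\cdot35\,\ell rH}\ge\frac{\gamma x}r.
$$
If $\mathcal S=\{1\}$, then $F_3=1$. If $\mathcal S$ contains arm 1 and other arms, we apply Theorem 4 to the bandit restricted to $\mathcal S$, where unit weights have $R\le2\ell D\le4G$. Combining this with (9) and Lemma 9, for every $r\ge2$ and every grid level $a\le\gamma x/r$ we get
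$$
p\le2r^{-q/320}+e^{\ell-a/(4r)}+8e^{-cx}. \tag{13}
$$
There are three subcases.

*(a) $y\ge\gamma^{-4}$.* Let $k\ge1$ be the largest integer for which $r=2^{2^{k-1}}$ is at most $y^{1/4}$. Then $r>y^{1/8}$, so $1+y\le r^9$. We have $k\le\ell$, because $2^{2^k}\le\sqrt y<K$ and $\log_2K\le2^\ell$.

Hence $a=qr^2$ is a grid level. It satisfies $a\le\gamma x/r$, because $r^3\le y^{3/4}\le\gamma y$. The middle term of (13) is $e^{\ell-qr/4}\le e^{-qr/8}\le r^{-q/8}$, and (11) follows.

*(b) $y<\gamma^{-4}$ and $x\ge64\ell/\gamma$.* Take $r=2$. Let $a$ be the largest level $q2^{-k}$, $k\in[\ell]$, that is at most $\gamma x/2$. It exists because $q2^{-\ell}\le1$. Then
$$
a\ge\min\{q/2,\gamma x/4\}\ge16\ell,
$$
so the middle term of (13) is at most $e^{-a/16}$. Since $q>\gamma^4x$, both $a$ and $q$ are at least $cx$. Thus $p\le Ce^{-cx}$, which implies (11).

*(c) $y<\gamma^{-4}$ and $x<64\ell/\gamma$.* If $x<16/\gamma$, then (11) holds once $C$ is large enough. Otherwise, on $E_2$,
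$$
\frac b{32H(\hat v)}\ge\frac{x\log q}{1088}\ge\gamma x\ell\ge16\ell.
$$
So Lemma 9 applies to $F_4$ and gives $p\le2\cdot2^{-q/320}+e^{-\ell}$. Since $q>\gamma^4x$ and $\ell>\gamma x/64$, again $p\le Ce^{-cx}$.

This proves (3).

**Proof of (4).** On $E_2$, the weights $\hat v$ satisfy $\kappa\le2$, $L(\hat v)\le4L$ and $H_2(\hat v)\le2H_2$. If $n\ge C_0KL$, the condition in step 3 then holds. The third bound of Theorem 4 gives
$$
p\le2\cdot2^{-q/320}+64L\exp\left[-\frac b{1024LH_2}\right],
$$
and (4) follows. ∎

## C Proof of Theorem 6

Both lower bounds use a standard change of measure. Let $N_i$ be the total number of pulls of arm $i$.

**Lemma 10.** *Let instances $\nu$ and $\nu'$ differ only in arm $i$. Suppose that arm 1 is not best in $\nu'$ and that $\mathbb P_\nu(\hat I=1)\ge1/2$. Then the mistake probability on $\nu'$ is at least $\frac14\exp[-2\,\mathbb E_\nu[N_i]\,\mathrm{KL}(\nu_i,\nu_i')]$.*

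*Proof.* Let $p$ and $p'$ be the probabilities of $\hat I=1$ under $\nu$ and $\nu'$. Lemma 1 of Kaufmann et al. (2016) gives $\mathbb E_\nu[N_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}(p,p')$, where $\mathrm{kl}$ is the Bernoulli divergence. Now use $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ and $p\ge1/2$. ∎

**Blocks.** Relabel the arms so that $v_1\le\dots\le v_K$, and let $B_0=\{1\}$. Suppose that $B_0,\dots,B_{j-1}$ are defined and have total variance $P_{j-1}$. Let $B_j$ be the shortest run of the next arms whose total variance $V_j$ is at least $P_{j-1}$. Stop when no such run exists. This produces blocks $B_1,\dots,B_M$, with $M\ge1$ because $v_2\ge v_1$.

Consider the sum that defines $L$. The arms of $B_j$ other than the last contribute less than 1 together, because their total variance is below $P_{j-1}$. The last contributes at most 1. Arm 1 contributes 1, and the leftover arms contribute less than 1. Hence $L\le2M+2\le4M$, and
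$$
m:=\min\{M,\lceil\tfrac12\log_2q\rceil\}\ge\Lambda/4.
$$

**Instances.** For $j\in[m]$, put $h_j=4K2^{m-j}$ and $\delta_j=\sqrt{V_j/h_j}$. Note that $4h_1\le16\sqrt{nK}$.

In the base instance $\nu$, arm 1 has mean 0 and the arms of $B_j$, $j\in[m]$, have mean $-\delta_j$. All remaining arms have mean $-\sqrt{V/K}$. Since $V_j$ is nondecreasing, $\delta_1\le\dots\le\delta_m\le\sqrt{V/K}$.

Arm 1 contributes at most $h_1$ to $H$, block $B_j$ contributes $h_j$, and the remaining arms contribute at most $K$. So $h_1\le H\le4h_1$, which is in the required range. If the mistake probability on $\nu$ exceeds $1/2$, we are done. Assume that it does not.

The numbers $v_i/(mV_j)$, for $j\in[m]$ and $i\in B_j$, sum to 1. So some such pair satisfies
$$
\mathbb E_\nu[N_i]\le\frac{nv_i}{mV_j}.
$$
Obtain $\nu'$ from $\nu$ by changing the mean of this arm to $+\delta_j$. Let $H'$ be the complexity of $\nu'$.

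In $\nu'$, arm $i$ is the unique best arm and the minimum gap is $\delta_j$. The blocks $B_0,\dots,B_j$ contribute at most $2V_j/\delta_j^2=2h_j$ to $H'$. The gaps of all later arms have increased, so those arms contribute at most $\sum_{k>j}h_k+K\le2h_j$. On the other hand, every arm of $B_j$ has gap at most $2\delta_j$. Therefore
$$
K\le h_j/4\le H'\le4h_j\le16\sqrt{nK}.
$$

Finally,
$$
\mathbb E_\nu[N_i]\,\mathrm{KL}(\nu_i,\nu_i')\le\frac{nv_i}{mV_j}\cdot\frac{2\delta_j^2}{v_i}=\frac{2n}{mh_j}\le\frac{32n}{\Lambda H'}.
$$
Lemma 10 gives the claim. ∎

## D Proof of Theorem 7

Let $u=\bar V/(2K)$ and $y=K\Delta^2/\bar V$. In the base instance $\nu$, all variances equal $u$, arm 1 has mean 0, and the other arms have mean $-\Delta$. This instance is in the class, so we may assume that its mistake probability is at most $1/2$.

Some arm $i\ge2$ has $\mathbb E_\nu[N_i]\le n/(K-1)\le2q$. Obtain $\nu'$ by replacing its distribution with $\mathcal N(\Delta,ru)$, where $r=\min\{K,1+8y\}$. The total variance of $\nu'$ is at most $2Ku=\bar V$, its best arm is $i$, and its minimum gap is $\Delta$. Moreover,
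$$
\mathrm{KL}(\nu_i,\nu_i')=\frac12\left(\log r+\frac{1+8y}r-1\right)\le\frac12\left(\log(1+8y)+\frac{8y}K\right)\le4\left(\log(1+y)+\frac yK\right).
$$
Thus $\mathbb E_\nu[N_i]\,\mathrm{KL}(\nu_i,\nu_i')\le8\Psi$, and Lemma 10 gives the claim. ∎
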